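# Domain Extension for Finite Element Gaussian Processes: Balancing Boundary and Statistical Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite element representations of Matérn Gaussian processes carry an artificial Neumann boundary condition, which is customarily placed one correlation length away from the data. We determine how much of this extension is needed for estimation. Consider $N$ observations on a cube in $\mathbb R^D$, a prior of order $s$ on the cube enlarged by a width $\delta_N$, and a truth of Hölder regularity $\beta=s-D/2$ subject to no boundary condition. We find the exact posterior contraction rate in regression as a function of $\delta_N$. If $\beta\le3/2$, no extension is needed. If $\beta>3/2$ and the normal derivative of the truth is not identically zero, the minimax rate is attained if and only if $\delta_N\gtrsim N^{-(D+1)/(4s(s-1))}$. The same threshold holds in classification when $s>D$. It tends to zero, and it is polynomially smaller than what the usual concentration function criterion requires.

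## 1 Introduction

Matérn Gaussian processes (GPs) are standard priors in spatial statistics and nonparametric regression. The stochastic partial differential equation approach [9] makes them tractable for large datasets by solving $(\kappa^2-\Delta)^{s/2}u=\kappa^{s-D/2}\mathcal W$, with $\mathcal W$ a white noise, by finite elements (FE). The user must choose a mesh size and a computational domain. Sanz-Alonso and Yang [11] proposed to choose the mesh size by its effect on the posterior contraction rate. This paper answers the corresponding question for the domain.

Let the data lie in $\mathcal D=(0,1)^D$, and let the equation be solved on $\mathcal D_\delta=(-\delta,1+\delta)^D$ with Neumann boundary condition. The usual rule takes $\delta$ equal to the correlation range $\rho=\sqrt{8\beta}/\kappa$, where $\beta=s-D/2$. Its justification is that the error in the prior covariance decays exponentially in $\kappa\delta$ [6, 9].

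However, the experiments in [11, Section 4.2] found that $\delta=0.1\rho$ was equally accurate and required fewer nodes. The theory in [11] does not address this observation. It compares the FE prior with the Neumann field on the same box, and obtains the minimax rate on a class defined through cosine series. For $\beta>1$, every function in that class has zero normal derivative. The recent contraction result for FE priors in [7, Theorem 3.3] uses the same class.

We impose no boundary condition on the truth. With $\ell=N^{-1/(2s)}$, we show that the contraction rate in regression is

$$
\varepsilon_N=\ell^\beta+\zeta_N,\qquad \zeta_N=\ell^{s+1/2}(\delta_N\vee\ell)^{1-s}. \tag{1.1}
$$

The first term is the minimax rate $N^{-\beta/(2\beta+D)}$, and the second is the error caused by the boundary. The rate is sharp for every truth whose normal derivative is not identically zero. For $\beta>3/2$ the two terms balance at

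$$
\delta_N^*=N^{-\frac{D+1}{4s(s-1)}}. \tag{1.2}
$$

Thus an extension of vanishing width suffices, even though the prior covariance then stays far from the Matérn covariance near $\partial\mathcal D$. The result covers every dimension, every real $s>D/2$, and mass lumping.

Several ingredients have precedents. It is classical that boundary conditions limit the accuracy of smoothing splines and Tikhonov regularization [10, 14]. A gain of half an order for smooth targets is known in surface spline interpolation [4], and [5] gives a general account of such superconvergence. Those results concern a fixed kernel. Here the boundary approaches the data as $N$ grows, and the difficulty is to obtain matching bounds in both scales $\ell$ and $\delta$. To our knowledge, the dependence of contraction rates on $\delta$ has not been determined before. Our upper bound adapts the localized translations of Savaré [12], used for fractional operators of order below two in [2]. Our lower bound is built on an identity of Getoor [3].

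Section 2 describes the setting, Section 3 states the results, and Section 4 discusses open questions. The proofs are collected in Section 5.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for all large $N$, with $C$ independent of $N$, $\delta$ and the mesh size. We write $a\asymp b$ if also $b\lesssim a$, and $a\ll b$ if $a/b\to0$. The $L^2(\mathcal D)$ norm is $\|\cdot\|_{\mathcal D}$. For integer $\beta$, $C^\beta$ means $C^{\beta-1,1}$.

## 2 Background and Problem Setting

### 2.1 Matérn-type Priors on an Extended Domain

Fix $\kappa>0$ and $s>D/2$. Let $\delta\in[0,1]$ and $L=1+2\delta$. We translate coordinates so that

$$\mathcal D_\delta=(0,L)^D,\qquad \mathcal D=(\delta,1+\delta)^D.$$

Functions on $\mathcal D_\delta$ are identified with functions on $\mathbb T=(\mathbb R/2L\mathbb Z)^D$ that are even in each coordinate. Let $\Omega\subset\mathbb T$ be the union of the $2^D$ reflections of $\mathcal D$. Set

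$$
\langle g,g'\rangle=2^{-D}\int_{\mathbb T}gg',\qquad J=(\kappa^2-\Delta)^{1/2},\qquad (g,g')_r=\langle J^rg,J^rg'\rangle,\qquad |g|_r^2=(g,g)_r .
$$

Let $\mathbb H$ be the even subspace of $H^s(\mathbb T)$. The functions $c_{\mathbf j}(x)=\prod_k\cos(\pi j_kx_k/L)$, $\mathbf j\in\mathbb N_0^D$, are eigenfunctions of $J$ with eigenvalues $J_{\mathbf j}=(\kappa^2+\pi^2|\mathbf j|^2/L^2)^{1/2}$. The Matérn-type GP on $\mathcal D_\delta$ is

$$
u=\kappa^\beta\sum_{\mathbf j}v_{\mathbf j}^{1/2}\xi_{\mathbf j}c_{\mathbf j},\qquad v_{\mathbf j}=J_{\mathbf j}^{-2s}|c_{\mathbf j}|_0^{-2},\qquad \xi_{\mathbf j}\overset{\text{i.i.d.}}\sim\mathcal N(0,1).
$$

As in [11], we discretize with tensor products of tent functions on a uniform grid of width $h$. We take $1/h$ and $\delta/h$ to be integers, and write $I_h$ for nodal interpolation. The FE representation $u_h$ is obtained by replacing the eigenpairs of $-\Delta$ with their Galerkin counterparts.

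For integer $s$ we also allow the lumped version of $u_h$, whose nodal values have precision matrix

$$\kappa^{-2\beta}(\kappa^2\mathbf M+\mathbf G)\big[\widetilde{\mathbf M}^{-1}(\kappa^2\mathbf M+\mathbf G)\big]^{s-1}.$$

Here $\mathbf M$, $\widetilde{\mathbf M}$ and $\mathbf G$ are the mass, lumped mass and stiffness matrices. The case $h=0$ stands for $u$ itself, with $I_0$ the identity.

### 2.2 Regression and Classification

Let $f_0\in C^\beta(\overline{\mathcal D})$ and $X_1,\dots,X_N\in\mathcal D$. We observe independent responses $\mathbf y=(Y_i)$ from one of two models.

- **Regression:** $Y_i\sim\mathcal N(f_0(X_i),\tau^2)$, with $\tau>0$ known.
- **Classification:** $Y_i\sim\operatorname{Bernoulli}(\Phi(f_0(X_i)))$, with $\Phi$ the logistic function. Here $f_0$ is the log-odds, and we set $\tau=1$ in the formulas below.

The prior $\Pi_N$ is the law of $u_h$, with $h=h_N$ and $\delta=\delta_N$. We write $\mathbf f=(f(X_i))_i$ and $\|f\|_N^2=\|\mathbf f\|_N^2=N^{-1}\sum_if(X_i)^2$. Two assumptions hold throughout.

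**(A) Design.** For some $\eta_N\ll\ell$ with $1/\eta_N\in\mathbb N$, each cube in the partition of $\mathcal D$ into cubes of side $\eta_N$ contains $\asymp N\eta_N^D$ design points, uniformly over the cubes.

**(B) Mesh.** $h_N\ll\ell$ and $h_N^2\lesssim\ell^\beta$.

Assumption (A) holds for regular grids. By Chernoff's bound, it also holds almost surely for i.i.d. designs with density bounded above and below. The mesh sizes prescribed in [11] satisfy (B).

### 2.3 Posterior Contraction

The posterior *contracts at rate* $r_N$ if, for some $M$,

$$\mathbb E_{f_0}\Pi_N(\|f-f_0\|_N\le Mr_N\mid\mathbf y)\to1.$$

The standard sufficient condition [15], on which [11] relies, is $\varphi_{f_0}(r_N)\le Nr_N^2$, where

$$
\varphi_{f_0}(r)=\inf\{\kappa^{-2\beta}|g|_s^2:g\in\mathbb H,\ \|g-f_0\|<r\}-\log\mathbb P(\|u\|<r).
$$

The norm is that of $L^\infty(\mathcal D)$ or $L^2(\mathcal D)$, depending on the model. This condition cannot locate the threshold (1.2), so we analyze the bias directly.

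## 3 Main Results

### 3.1 Variance and Boundary Bias

We first show that $u_h$ is exactly the interpolant of a GP with a slightly perturbed spectrum. This allows us to treat the exact, Galerkin and lumped priors together.

**Lemma 3.1.** *There are numbers $m_{\mathbf j}\asymp1$ with $|m_{\mathbf j}-1|\lesssim hJ_{\mathbf j}$, uniformly in $\mathbf j$, such that $u_h$ has the law of*

$$\kappa^\beta\sum_{\mathbf j\in\mathbb N_0^D}(v_{\mathbf j}/m_{\mathbf j})^{1/2}\xi_{\mathbf j}\,I_hc_{\mathbf j}.$$

Let $\tau^2\mathbf K$ be the prior covariance matrix of $\mathbf f$, and set

$$\mathbf H=\mathbf K(\mathbf K+\mathbf I)^{-1},\qquad \mathbf b=(\mathbf I-\mathbf H)\mathbf f_0 .$$

In regression, $\tau^2\mathbf H$ is the posterior covariance and $-\mathbf b$ is the bias of the posterior mean. The order of the variance does not depend on $\delta$.

**Lemma 3.2.** *We have $\max_i\mathbf H_{ii}\lesssim\ell^{2\beta}$, $\operatorname{tr}\mathbf H\asymp\ell^{-D}$ and $\log\det(\mathbf I+\mathbf K)\lesssim\ell^{-D}$.*

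The bias does depend on $\delta$, and the next estimate is the core of the paper. We write $\partial_nf_0$ for the normal derivative on the faces of $\mathcal D$.

**Proposition 3.3.** *We have $\|\mathbf b\|_N\lesssim\varepsilon_N$ and $\|\mathbf b\|_\infty\lesssim\ell^{-D/2}\varepsilon_N+o(1)$. If $\beta>3/2$ and $\partial_nf_0\not\equiv0$, then also*

$$\|\mathbf b\|_N+\ell^\beta\gtrsim\zeta_N.$$

The form of $\zeta_N$ has a simple interpretation. Reflection across the Neumann boundary turns a nonzero slope into a kink, hidden in a gap of width $2\delta$ that contains no data. Bridging the gap costs about $\delta^{3-2s}$ in squared Sobolev norm. When $\delta\ge\ell$, every function that fits the data pays nearly this cost, and the posterior mean saves only a fraction of order $\ell/\delta$ by departing from the truth. The squared bias is therefore of order $N^{-1}(\ell/\delta)\delta^{3-2s}=\zeta_N^2$.

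### 3.2 Balancing Boundary and Statistical Errors

**Theorem 3.4.** *Let $f_0\in C^\beta(\overline{\mathcal D})$, let $\delta_N\in[0,1]$ be any sequence, and let $\varepsilon_N$ be given by (1.1).*

1. *Regression. The posterior contracts at rate $\varepsilon_N$. If $\beta\le3/2$, or if $\beta>3/2$ and $\partial_nf_0\not\equiv0$, then for some $c>0$,*
$$\mathbb E_{f_0}\Pi_N(\|f-f_0\|_N\le c\varepsilon_N\mid\mathbf y)\to0.$$

2. *Classification. If $\varepsilon_N\ll\ell^{D/2}$, the posterior contracts at rate $\varepsilon_N$. With or without this condition, if $\beta>3/2$, $\partial_nf_0\not\equiv0$ and $\zeta_N\gg\ell^\beta$, then for every $r_N\ll\varepsilon_N$,*
$$\mathbb E_{f_0}\Pi_N(\|f-f_0\|_N\le r_N\mid\mathbf y)\to0.$$

**Corollary 3.5.** *Consider regression, or classification with $s>D$. If $\beta\le3/2$, the posterior contracts at rate $N^{-\beta/(2\beta+D)}$ for every $\delta_N$, including $\delta_N=0$. If $\beta>3/2$ and $\partial_nf_0\not\equiv0$, it does so if and only if $\delta_N\gtrsim\delta_N^*$.*

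*Remark 3.6.* Without extension, the regression rate for $\beta>3/2$ is $N^{-3/(4s)}$, even for $f_0(x)=x_1$. A smoother prior then gives a slower rate. For the orders used in the two-dimensional experiments of [11], we obtain the following.

| $s$ | Minimax rate | Rate with $\delta=0$ | Width needed |
|---|---|---|---|
| 2 | $N^{-1/4}$ | $N^{-1/4}$ | $0$ |
| 3 | $N^{-1/3}$ | $N^{-1/4}$ | $N^{-1/8}$ |
| 4 | $N^{-3/8}$ | $N^{-3/16}$ | $N^{-1/16}$ |

*Remark 3.7.* The rule $\delta=\rho$ multiplies the number of nodes by about $(1+2\rho)^D$, whereas $\delta=\delta_N^*$ multiplies it by $1+o(1)$. With the latter choice, the reflection formula [6, Theorem 2.1] shows that the variance of $u$ on $\partial\mathcal D$ is asymptotically at least twice the Matérn variance. Optimal estimation therefore does not require an accurate prior covariance.

The concentration function charges the full cost of bridging the gap, and for this reason it misses the threshold.

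**Proposition 3.8.** *Let $\beta>3/2$, $\partial_nf_0\not\equiv0$ and $\ell\le\delta_N\to0$. For every fixed $M$, $\varphi_{f_0}(M\ell^\beta)\gtrsim\delta_N^{3-2s}$. Hence the condition of Subsection 2.3 holds at the minimax rate only if*

$$\delta_N\gtrsim N^{-\frac{D}{2s(2s-3)}},$$

*which exceeds $\delta_N^*$ by a positive power of $N$.*

## 4 Discussion and Open Directions

We have identified the order of the smallest extension that preserves the minimax rate. The results are asymptotic, use the empirical norm, and keep $\kappa$ and $\tau$ fixed. They are consistent with the experiments in [11], but do not supply the constant needed for a finite-sample rule.

**Learning the Hyperparameters.** The marginal likelihood contains the full cost of bridging the gap. Proposition 3.8 therefore suggests that a wider extension is needed when the prior amplitude is estimated. We have not proved this.

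**Other Boundaries.** Our proofs use reflection, and hence the geometry of the box. Curved domains, Dirichlet and Robin conditions, and exterior meshes coarser than the interior one remain to be treated.

**Pointwise Inference.** Credible intervals at points of $\partial\mathcal D$ may require a wider extension than (1.2), possibly with different exponents on faces and at corners.

## 5 Proof of Main Results

### 5.1 Discretization and Sampling

**Proof of Lemma 3.1.** For $h=0$ take $m_{\mathbf j}=1$. Otherwise let $n=L/h$. By [11, Section 3.1], the Galerkin Laplacian has eigenfunctions $I_hc_{\mathbf i}$, $\mathbf i\in\{0,\dots,n\}^D$, with eigenvalues

$$\frac6{h^2}\sum_k\frac{1-\cos\vartheta_k}{2+\cos\vartheta_k},\qquad \vartheta_k=\frac{\pi i_k}n.$$

The nodal vector $\mathbf z$ of $c_{\mathbf i}$ satisfies $\mathbf M\mathbf z=\mu_{\mathbf i}\widetilde{\mathbf M}\mathbf z$, where $\mu_{\mathbf i}=\prod_k\frac{2+\cos\vartheta_k}3$. Hence $|I_hc_{\mathbf i}|_0^2=2^{\#\{k:i_k=n\}}\mu_{\mathbf i}|c_{\mathbf i}|_0^2$, and lumping multiplies the variance of this mode by $\mu_{\mathbf i}^{1-s}$. With or without lumping, therefore,

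$$u_h\overset{\text{law}}=\kappa^\beta\sum_{\mathbf i}v_{h,\mathbf i}^{1/2}\xi_{\mathbf i}I_hc_{\mathbf i},\qquad v_{h,\mathbf i}\asymp v_{\mathbf i},\qquad v_{h,\mathbf i}/v_{\mathbf i}=1+O(h^2J_{\mathbf i}^2).$$

Write $\mathbf j\sim\mathbf i$ if $j_k\equiv\pm i_k\pmod{2n}$ for all $k$. Each $\mathbf j$ has exactly one such $\mathbf i$, and then $I_hc_{\mathbf j}=I_hc_{\mathbf i}$ and $J_{\mathbf j}\ge J_{\mathbf i}$. The indices $\mathbf j\sim\mathbf i$ other than $\mathbf i$ satisfy $|\mathbf j|\ge n$ and lie on at most $2^D$ translates of $2n\mathbb Z^D$. Their $v_{\mathbf j}$ thus sum to $O(h^{2s})=O((hJ_{\mathbf i})^{2s}v_{\mathbf i})$.

Setting $m_{\mathbf j}=v_{h,\mathbf i}^{-1}\sum_{\mathbf j'\sim\mathbf i}v_{\mathbf j'}$ for $\mathbf j\sim\mathbf i$ matches the variances. The stated bounds follow from $hJ_{\mathbf i}\lesssim1$ and $2s>1$. ∎

Let $m$ be the operator $c_{\mathbf j}\mapsto m_{\mathbf j}c_{\mathbf j}$, and define

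$$\mathcal A(g,g')=(mg,g')_s,\qquad Sg=(I_hg(X_i))_i,\qquad [g]=\|g\|_{\mathcal D}+\ell^s|g|_s,\qquad \lambda=\tau^2\kappa^{-2\beta}\ell^{2s}.$$

Note that $Sg$ depends only on the values of $g$ on $\overline{\mathcal D}$. By Lemma 3.1, $\mathbf K=SS^*/(N\lambda)$, where $S$ maps $(\mathbb H,\mathcal A)$ to Euclidean space. Hence $\mathbf H\mathbf f=S\hat g$, where $\hat g\in\mathbb H$ solves

$$
\lambda\mathcal A(\hat g,g)=\langle\mathbf f-S\hat g,Sg\rangle_N\qquad\text{for all }g\in\mathbb H. \tag{5.1}
$$

**Lemma 5.1.** *For $g\in\mathbb H$ and $0<t\le1$,*

$$\|g\|_{L^\infty(\mathcal D)}\lesssim t^{-D/2}(\|g\|_{\mathcal D}+t^s|g|_s),\qquad \|Sg\|_N\lesssim[g]\lesssim\|Sg\|_N+\ell^s|g|_s.$$

*Proof.* Fix $0<\alpha<\beta\wedge1$. On a cube $Q\subset\mathcal D$ of side $t$, the rescaled Sobolev embedding reads

$$\|g\|_{L^\infty(Q)}+t^\alpha|g|_{C^\alpha(Q)}\lesssim t^{-D/2}\big(\|g\|_{L^2(Q)}+t^s|g|_{H^s(Q)}\big),$$

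with the Hölder and Sobolev–Slobodeckij seminorms. This gives the first claim.

Let $O(x)$ be the supremum of $|g(x')-g(x)|$ over $x'\in\overline{\mathcal D}$ with $|x'-x|_\infty\le\eta_N+h$. Cover $\mathcal D$ by cubes of side $\ell$ with bounded overlap, so that each of these neighborhoods lies in one cube. Squaring the embedding and summing gives

$$\|O\|_{\mathcal D}\lesssim((\eta_N+h)/\ell)^\alpha[g]=o(1)[g].$$

If $x$ lies in the design cube of $X_i$, then $|I_hg(X_i)-g(x)|\le O(x)$. Averaging and using (A) gives $\|Sg\|_N\lesssim\|g\|_{\mathcal D}+\|O\|_{\mathcal D}$ and $\|g\|_{\mathcal D}\lesssim\|Sg\|_N+\|O\|_{\mathcal D}$. The second claim follows. ∎

**Proof of Lemma 3.2.** For $z\ge1$,

$$\big(\mathbf K(\mathbf K+z\mathbf I)^{-1}\big)_{ii}=\frac1N\sup_{g\in\mathbb H}\frac{(Sg)_i^2}{\|Sg\|_N^2+z\lambda\mathcal A(g,g)}\lesssim\frac1N\Big(\frac Nz\Big)^{D/(2s)}.$$

For $z\le N$ the inequality is Lemma 5.1 with $t^{2s}=z/N$. For $z>N$ it follows from $\|g\|_\infty\lesssim|g|_s$. Taking $z=1$ bounds $\mathbf H_{ii}$. Summing over $i$ and integrating against $dz/z$ on $[1,\infty)$ bounds the log-determinant.

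A fixed fraction of the $X_i$ lie at distance at least $1/4$ from $\partial\mathcal D$. For these, take $g$ to be a smooth bump of width $\ell$ that equals one within $\ell/2$ of $X_i$. This gives $\mathbf H_{ii}\gtrsim N^{-1}\ell^{-D}=\ell^{2\beta}$. ∎

**Lemma 5.2.** *Suppose that $\mathbf f=Sg_*+\mathbf q$ with $g_*\in\mathbb H$, and that*

$$\|\mathbf q\|_N\lesssim\epsilon,\qquad \ell^{2s}|\mathcal A(g_*,g)|\lesssim\epsilon[g]\quad\text{for all }g\in\mathbb H.$$

*Then the solution of (5.1) satisfies $[\hat g-g_*]\lesssim\epsilon$, and*

$$\|(\mathbf I-\mathbf H)\mathbf f\|_N\lesssim\epsilon,\qquad \|(\mathbf I-\mathbf H)\mathbf f\|_\infty\lesssim\|\mathbf q\|_\infty+\ell^{-D/2}\epsilon.$$

*The hypothesis on $g_*$ holds in particular if $\ell^s|g_*|_s\lesssim\epsilon$.*

*Proof.* Test (5.1) with $e=\hat g-g_*$. By Lemma 5.1,

$$[e]^2\lesssim\|Se\|_N^2+\lambda\mathcal A(e,e)=\langle\mathbf q,Se\rangle_N-\lambda\mathcal A(g_*,e)\lesssim\epsilon[e].$$

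Now use $(\mathbf I-\mathbf H)\mathbf f=\mathbf q-Se$ and Lemma 5.1 again. ∎

### 5.2 Extending the Truth Across the Gap

Extend $f_0$ to a compactly supported function in $C^\beta(\mathbb R^D)$. For $0<t\le1$, let $f_t$ be its mollification at scale $t$ by a smooth, compactly supported kernel whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. For integers $p\ge0$ and $t\le t'\le2t$,

$$
\|f_t-f_0\|_\infty\lesssim t^\beta,\qquad \|f_t\|_{C^p}\lesssim t^{-(p-\beta)_+},\qquad \|f_t-f_{t'}\|_{C^p}\lesssim t^{\beta-p}. \tag{5.2}
$$

Let $\varrho$ be a smooth even probability density supported in $(-1,1)$, and let $\varrho_t=t^{-1}\varrho(\cdot/t)$. Define

$$\theta_t=\varrho_t*\operatorname{dist}(\cdot,2L\mathbb Z),\qquad \Theta_t(x)=(\theta_t(x_1),\dots,\theta_t(x_D)),\qquad G_t=f_t\circ\Theta_t\in\mathbb H.$$

We have $\theta_t(x)=x$ on $[t,L-t]$, $|\theta_t(x)-x|\le t$ on $[0,L]$, and $|\theta_t'|\le1$. On the circle, $\theta_t''=2\varrho_t-2\varrho_t(\cdot-L)$.

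**Lemma 5.3.** *Let $\bar\beta=\beta\wedge\frac32$. Then $|G_t|_r\lesssim t^{\bar\beta-r}$ for each $r>\bar\beta$. Moreover, $\|S(G_\ell-f_0)\|_N\lesssim\ell^{\bar\beta}$ and $\|S(G_\ell-f_0)\|_\infty\to0$.*

*Proof.* On $\mathcal D_\delta$, (5.2) gives

$$|G_t-f_0|\lesssim t^\beta+t^{\beta\wedge1}\mathbf 1\{\operatorname{dist}(\cdot,\partial\mathcal D_\delta)<t\}.$$

Together with (A), this proves the last two claims. It also gives $|G_t-G_{2t}|_0\lesssim t^{\bar\beta}$.

Expand a derivative of $G_t$ of order $p\ge2$ by the chain rule. The terms with $p$ derivatives on $f_t$ are $O(t^{\bar\beta-p})$. Every other term is $O(t^{(\beta\wedge1)-p})$ and contains a derivative of $\theta_t$ of order at least two, so its support has measure $O(t)$. Hence $|G_t|_p\lesssim t^{\bar\beta-p}$. Interpolation gives $|G_t-G_{2t}|_r\lesssim t^{\bar\beta-r}$, and we sum over the dyadic scales between $t$ and $1$. ∎

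From now on let $d=\delta\vee\ell$ and $G=G_d$, so that $\zeta_N=\ell^{s+1/2}d^{1-s}$. Note that $\beta>3/2$ implies $s>2$.

**Lemma 5.4.** *Let $\beta>3/2$. There is $F\in\mathbb H$ with $F=G$ on $\Omega$ and $|F|_s\lesssim d^{3/2-s}$, such that*

$$\ell^{2s}|(F,g)_s|\lesssim\zeta_N[g]\quad\text{for all }g\in\mathbb H,\qquad \ell^s|(m-1)F|_s\ll\zeta_N.$$

*Proof.* If $\delta<\ell$, take $F=G$. The claims follow from Lemma 5.3 and $|(m-1)G|_s\lesssim h|G|_{s+1}$.

Assume now that $\delta\ge\ell$. Let $H_0$ be the space of all functions in $H^s(\mathbb T)$, even or not, that vanish on $\Omega$. Let $W$ be the $(\cdot,\cdot)_s$-orthogonal projection of $G$ onto $H_0$, and set $F=G-W$. By symmetry, $F\in\mathbb H$. With $E=\delta^{3/2-s}$, Lemma 5.3 gives

$$|F|_s+|W|_s+\delta|G|_{s+1}\lesssim E.$$

*Step 1: a Poincaré inequality.* Let $P_\Lambda$ be the projection onto frequencies $|\omega|\le\Lambda$, where $\Lambda\ge1$. The support of $W$ lies in $2D$ slabs of width $2\delta$. By Cauchy–Schwarz on the Fourier series in the normal variable, $P_\Lambda W$ has $L^2$ norm $O((\Lambda\delta)^{1/2}|W|_0)$ on each slab. Hence

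$$|W|_0\le C(\Lambda\delta)^{1/2}|W|_0+\Lambda^{-s}|W|_s.$$

Taking $\Lambda=c/\delta$ with $c$ small yields $|W|_0\lesssim\delta^sE$. This bound is trivial if $\delta>c$. By interpolation, $|W|_1\lesssim\delta^{s-1}E$.

*Step 2: translations.* The set $\Omega$ is the $D$-fold product of a union of two intervals. Consecutive endpoints of these intervals are at least $\delta$ apart. Fix a coordinate $x_k$. Choose functions $0\le\chi_\pm(x_k)\le1$ with $\chi_++\chi_-=1$, such that $\chi_+$ vanishes within $\delta/4$ of the right endpoints and $\chi_-$ vanishes within $\delta/4$ of the left endpoints.

We may take $\chi_\pm'$ to be a signed sum of four translates of $\varrho_{\delta/4}$. Then $\sum_\omega|\omega|^r|\hat\chi_\pm(\omega)|\lesssim\delta^{-r}$ for $r\ge1$. The symbol of $J$ satisfies

$$|J(\omega+\omega')^s-J(\omega')^s|\lesssim|\omega|J(\omega')^{s-1}+|\omega|^s,$$

so Young's inequality gives

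$$
|J^s(\chi_\pm v)-\chi_\pm J^sv|_0\lesssim\delta^{-1}|v|_{s-1}+\delta^{-s}|v|_0. \tag{5.3}
$$

Let $T_\pm v(x)=v(x\pm t\mathbf e_k)$ with $0<t\le\delta/4$, and take $v=T_\pm W-W$. The choice of cutoffs ensures that $\chi_\pm v\in H_0$, so $(F,\chi_\pm v)_s=0$. Since $|v|_r\le t|W|_{r+1}$, Step 1 shows that the right side of (5.3) is $O(tE/\delta)$.

Put $U=J^sF$. Then $J^sv=(T_\pm-1)J^sG-(T_\pm-1)U$, and the first term has norm $O(tE/\delta)$. The orthogonality relation therefore gives

$$|\langle\chi_\pm U,T_\pm U-U\rangle|\lesssim tE^2/\delta.$$

It follows that

$$\langle\chi_\pm,(T_\pm U-U)^2\rangle=\langle T_\mp\chi_\pm-\chi_\pm,U^2\rangle-2\langle\chi_\pm U,T_\pm U-U\rangle\lesssim tE^2/\delta.$$

Change variables by $T_+$ in the estimate with the minus sign, and add the two estimates. Since $\chi_++T_+\chi_-=1+O(t/\delta)$, we obtain

$$|T_+U-U|_0^2\lesssim tE^2/\delta=t\delta^{2-2s}.$$

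This is trivially true for $t>\delta/4$ as well. Averaging over $t\in(0,1/\Lambda)$, summing over $k$ and applying Parseval's identity gives

$$
|F-P_\Lambda F|_s\lesssim\Lambda^{-1/2}\delta^{1-s},\qquad\Lambda\ge1. \tag{5.4}
$$

*Step 3: conclusion.* Decompose $F$ into dyadic frequency blocks, $\Lambda=1,2,4,\dots$, using $|F|_s\lesssim\delta^{1-s}$ for the lowest block. By (5.4),

$$|(m-1)F|_s^2\lesssim\sum_\Lambda(1\wedge h\Lambda)^2\Lambda^{-1}\delta^{2-2s}\lesssim h\delta^{2-2s}\ll\ell^{-2s}\zeta_N^2,$$

and

$$
|(F,g)_s|\lesssim\delta^{1-s}\sum_\Lambda\Lambda^{-1/2}\big(\Lambda^s|g|_0\wedge|g|_s\big)\lesssim\ell^{-2s}\zeta_N\big(|g|_0+\ell^s|g|_s\big). \tag{5.5}
$$

It remains to replace $|g|_0$ by $\|g\|_{\mathcal D}$. Let $\mathcal E$ be an extension operator from the unit cube to $\mathbb R^D$ that is bounded on both $L^2$ and $H^s$ ([13, Chapter VI] and interpolation). Let $\chi\in C_c^\infty(\mathcal D_\delta)$ equal one on $\mathcal D$, with derivatives of order $p$ of size $O(\delta^{-p})$. Rescaling by $\delta$ shows that $\|\chi v\|_{H^s}\lesssim\|v\|_{H^s}+\delta^{-s}\|v\|_{L^2}$.

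Since $\ell\le\delta$, the even periodic extension $g_1$ of $\chi\,\mathcal E(g|_{\mathcal D})$ satisfies $|g_1|_0+\ell^s|g_1|_s\lesssim[g]$. Also $g-g_1\in H_0$, so $(F,g)_s=(F,g_1)_s$. Applying (5.5) to $g_1$ completes the proof. ∎

### 5.3 A Test Function That Detects the Normal Derivative

**Lemma 5.5.** *Let $\beta>3/2$, $\partial_nf_0\not\equiv0$ and $d\to0$. Fix $R\ge1$, let $\ell\le t\le Rd$, and put $a=d+t$ and $Z=a^st^{s+1/2}$. For large $N$ there is $g\in\mathbb H$ with*

$$
\|g\|_{\mathcal D}+t^s|g|_s+t^{s+1}|g|_{s+1}\le CZ, \tag{5.6}
$$

*such that every $v\in\mathbb H$ with $|v|_s\lesssim d^{3/2-s}$ satisfies*

$$|(v,g)_s|\ge(c-o(1))\,ta-Ct^{-2s}Z\,\|v-G\|_{\mathcal D}.$$

*The constants $c,C>0$ do not depend on $R$.*

*Proof. Step 1: a one-dimensional profile.* Let $|\partial|^\sigma$ be the Fourier multiplier $|\omega|^\sigma$ on $\mathbb R$, and let $p_a(x)=(a^2-x^2)_+^s$. For $0<s<1$, Getoor's identity [3] states that

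$$|\partial|^{2s}p_a=\Gamma(2s+1)\quad\text{on }(-a,a).$$

After pairing with a function in $C_c^\infty(-a,a)$, both sides are analytic in $\operatorname{Re}s>0$. The identity therefore holds for all $s>0$. Integrating twice, and using evenness and scaling, we get

$$|\partial|^{2s-2}p_a=k_sa^2-\tfrac12\Gamma(2s+1)x^2\quad\text{on }(-a,a).$$

Pair this with $p_{a'}$ and let $a'\uparrow a$. The left side tends to $\||\partial|^{s-1}p_a\|_{L^2}^2>0$, so $k_s>0$.

Define $\gamma=\varrho_t*(p_{a+t}-p_a)\ge0$. On $[-d,d]$,

$$
|\partial|^{2s}\gamma=0,\qquad|\partial|^{2s-2}\gamma=k_st(2a+t). \tag{5.7}
$$

We have $p_{a+t}-p_a=\int_a^{a+t}2sr(r^2-x^2)_+^{s-1}dr$. The Fourier transform of $(1-x^2)_+^{s-1}$ is $O((1+|\omega|)^{-s})$, by the standard Bessel function bound. Hence

$$
|\hat\gamma(\omega)|\lesssim ta^{2s}(1+a|\omega|)^{-s}|\hat\varrho(t\omega)|. \tag{5.8}
$$

In particular $\|\gamma\|_{L^1}\lesssim ta^{2s}$.

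Now periodize $\gamma$ with period $2L$. Away from the origin, the kernel of $|\partial|^\sigma$ is a multiple of $|x|^{-1-\sigma}$. Thus (5.7) remains true up to errors $O(ta^{2s})$, and both left sides are $O(ta^{2s})$ on $[L-d,L+d]$.

*Step 2: the function $g$.* Write $x=(x_1,x')$. By symmetry we may assume that there is a fixed smooth $\psi(x')$, compactly supported in the face $x_1=\delta$, with

$$\mu=\int\psi(x')\,\partial_1f_0(\delta,x')\,dx'\ne0.$$

If $D=1$, take $\psi=1$. Extend $\psi$ evenly and periodically, and set

$$g(x)=\gamma(x_1)\psi(x'),\qquad w=|\partial_1|^{2s}g.$$

Since $d\le\delta+t$, the restriction of $\gamma$ to $[\delta,L]$ is $O((at)^s)$ and vanishes beyond $\delta+4t$. Thus $\|g\|_{\mathcal D}\le CZ$. By (5.8), $|g|_r\le Ct^{-r}Z$ for each $r\ge s$. This proves (5.6) and gives $|w|_0\le Ct^{-2s}Z$. By Step 1 and the support of $\psi$, we also have $|w|\lesssim ta^{2s}$ outside $\Omega$.

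*Step 3: the remainder terms.* Write

$$(v,g)_s=\langle G,w\rangle+\langle v-G,w\rangle+\langle v,(J^{2s}-|\partial_1|^{2s})g\rangle.$$

Recall that $d\le a\le2Rd\to0$. In the second term, the part over $\Omega$ is at most $Ct^{-2s}Z\|v-G\|_{\mathcal D}$. The part outside $\Omega$ is $O(d^{3/2-s}ta^{2s})=o(ta)$.

For the third term, use

$$0\le J(\omega)^{2s}-|\omega_1|^{2s}\le sJ(\omega)^{2s-2}(\kappa^2+|\omega'|^2).$$

By the smoothness of $\psi$ and (5.8), this term is at most a constant times

$$|v|_s\|\gamma\|_{H^{s-2}}\lesssim d^{3/2-s}\,ta^{s+3/2}=o(ta).$$

*Step 4: the main term.* Let $\bar f(y)=\int f_d(y,x')\psi(x')\,dx'$, where the integral is over the face, and let $\theta=\theta_d$. For large $N$, $\Theta_d$ fixes the tangential coordinates on the support of $\psi$ in that face. Hence

$$\langle G,w\rangle=-\frac12\int_{-L}^L\big\{\bar f'(\theta)\theta''+\bar f''(\theta)\theta'^2\big\}\,|\partial|^{2s-2}\gamma\,dx_1.$$

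Since $f_d\to f_0$ in $C^1$, we have $\bar f'(\theta)\to\mu$ uniformly on $[-d,d]$. By Step 1 and the formula for $\theta''$, the first summand contributes $-k_s\mu\,t(2a+t)+o(ta)$.

By (5.2), the $p$th derivative of $\bar f''(\theta)\theta'^2$ is $O(d^{-(2-\beta)_+-p})$. This and (5.8) give, with constants that may depend on $R$,

$$\big\|(1+d|\partial|)^s\big(\bar f''(\theta)\theta'^2\big)\big\|_{L^2}\lesssim d^{-(2-\beta)_+},\qquad \big\|(1+d|\partial|)^{-s}|\partial|^{2s-2}\gamma\big\|_{L^2}\lesssim td^{3/2}.$$

As $(2-\beta)_+<1/2$, the second summand contributes $o(ta)$. The lemma follows with $c=2k_s|\mu|$. ∎

### 5.4 Bias and Contraction Rates

**Proof of Proposition 3.3.** *Upper bounds.* By (B), $\|\mathbf f_0-Sf_0\|_\infty\lesssim h^{\beta\wedge2}\lesssim\ell^\beta$. If $\beta\le3/2$, Lemma 5.3 allows us to apply Lemma 5.2 with $g_*=G_\ell$ and $\epsilon=\ell^\beta$.

If $\beta>3/2$, write $\mathbf b=\mathbf b_1+\mathbf b_2$, where

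$$\mathbf b_1=(\mathbf I-\mathbf H)(\mathbf f_0-Sf_d),\qquad\mathbf b_2=(\mathbf I-\mathbf H)Sf_d.$$

For $\mathbf b_1$, take $g_*=(f_\ell-f_d)\circ\Theta_d$ and $\mathbf q=\mathbf f_0-Sf_\ell$. This decomposition is valid because either $d=\ell$ or $\Theta_d$ is the identity on $\overline{\mathcal D}$. For $t\le d$ and $t\le t'\le2t$, (5.2), the chain rule and interpolation give $|(f_t-f_{t'})\circ\Theta_d|_s\lesssim t^{\beta-s}$. Summing over dyadic scales gives $|g_*|_s\lesssim\ell^{\beta-s}$. Lemma 5.2 thus applies with $\epsilon=\ell^\beta$.

For $\mathbf b_2$, take $g_*=F$ and $\mathbf q=S(f_d-G)$. If $\delta\ge\ell$ then $\mathbf q=0$. Otherwise $\|\mathbf q\|_N\lesssim\ell^{3/2}=\zeta_N$ by Lemma 5.3 and (5.2). By Lemma 5.4, Lemma 5.2 applies with $\epsilon=\zeta_N$.

In every case $\|\mathbf q\|_\infty\to0$, so both upper bounds follow.

*Lower bound.* We need only consider those $N$ with $\zeta_N\ge\ell^\beta$. For these, $d^{s-1}\le\ell^{(D+1)/2}$, so $d\to0$.

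Let $\hat g$ solve (5.1) for $\mathbf f=Sf_d$, and let $e=\hat g-F$. We have just shown that $[e]\lesssim\zeta_N$. Hence

$$|\hat g|_s\lesssim d^{3/2-s},\qquad\|\hat g-G\|_{\mathcal D}\lesssim\zeta_N.$$

Take $g$ from Lemma 5.5 with $t=R\ell$. Then

$$
\ell^{-2s}\zeta_NZ=R^{s-1/2}(a/d)^{s-1}\,ta\le2^{s-1}R^{2s-3/2}\,ta. \tag{5.9}
$$

Therefore $|(\hat g,g)_s|\ge(c-CR^{-3/2}-o(1))ta$, with $c$ and $C$ independent of $R$. Fix $R$ so that $CR^{-3/2}\le c/2$. By Lemma 5.4, (5.6) and (5.9),

$$|\mathcal A(\hat g,g)-(\hat g,g)_s|\lesssim|(m-1)F|_s|g|_s+h|e|_s|g|_{s+1}\ll\ell^{-2s}\zeta_NZ\lesssim ta.$$

Finally, (5.1), Lemma 5.1 and (5.9) give

$$ta\lesssim|\mathcal A(\hat g,g)|=\lambda^{-1}|\langle\mathbf b_2,Sg\rangle_N|\lesssim\ell^{-2s}Z\|\mathbf b_2\|_N\lesssim ta\,\|\mathbf b_2\|_N/\zeta_N.$$

Thus $\|\mathbf b_2\|_N\gtrsim\zeta_N$, while $\|\mathbf b_1\|_N\lesssim\ell^\beta$. ∎

**Proof of Theorem 3.4.** *Regression.* Draw $\mathbf y$ from the model and then $f$ from the posterior. The vector $\mathbf f-\mathbf f_0$ is Gaussian with mean $-\mathbf b$ and covariance $\tau^2(\mathbf H+\mathbf H^2)$. By Lemma 3.2,

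$$\mathbb E\|f-f_0\|_N^2\asymp\|\mathbf b\|_N^2+\ell^{2\beta}.$$

The Gaussian Poincaré inequality gives $\operatorname{Var}\|f-f_0\|_N\le2\tau^2/N\ll\ell^{2\beta}$. Hence $\|f-f_0\|_N\asymp\|\mathbf b\|_N+\ell^\beta$ with probability tending to one. Both claims follow from Proposition 3.3, since $\zeta_N\le\ell^\beta$ when $\beta\le3/2$.

*Classification, upper bound.* Proposition 3.3 gives $\|\mathbf b\|_\infty\to0$. Put $\mathbf f_*=\mathbf K\mathbf b=\mathbf f_0-\mathbf b$. The prior $\mathcal N(0,\mathbf K)$ has density proportional to $e^{-\mathbf b^\top\mathbf f}$ with respect to $\mathcal N(\mathbf f_*,\mathbf K)$. The posterior law of $\mathbf z=\mathbf f-\mathbf f_*$ is therefore proportional to

$$\exp\{(\mathbf e+\mathbf c)^\top\mathbf z-V(\mathbf z)\}\,\mathcal N(0,\mathbf K)(d\mathbf z).$$

Here $\mathbf e=\mathbf y-\Phi(\mathbf f_0)$, $\mathbf c=\Phi(\mathbf f_0)-\Phi(\mathbf f_*)-\mathbf b$, and

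$$V(\mathbf z)=\sum_i\int_0^{z_i}\{\Phi(f_{*,i}+x)-\Phi(f_{*,i})\}\,dx.$$

We have $|c_i|\le|b_i|$. Since $\|\mathbf f_*\|_\infty$ is bounded, there is $c_0>0$ such that

$$c_0\sum_i(z_i^2\wedge|z_i|)\le V(\mathbf z)\le|\mathbf z|^2/2.$$

By the symmetry of the Gaussian measure and Lemma 3.2, the normalizing constant is at least $\det(\mathbf I+\mathbf K)^{-1/2}\ge e^{-CN\varepsilon_N^2}$.

Let $\mathbf P$ be the spectral projection of $\mathbf K$ onto $[1,\infty)$. Then $\mathbf P\preceq2\mathbf H$ and $\mathbf K(\mathbf I-\mathbf P)\preceq2\mathbf H$. By Lemma 3.2 and the inequalities of Chebyshev and Hoeffding, with probability tending to one,

$$
\mathbf e^\top\mathbf H\mathbf e\lesssim\ell^{-D},\qquad\|\mathbf P\mathbf e\|_\infty\lesssim\ell^\beta\sqrt{\log N}. \tag{5.10}
$$

On this event, $\mathbf v=\mathbf c+\mathbf P\mathbf e$ satisfies $|\mathbf v|^2\lesssim N\varepsilon_N^2$ and $\|\mathbf v\|_\infty\le c_0/2$. Treating $|z_i|\le1$ and $|z_i|>1$ separately gives

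$$\mathbf v^\top\mathbf z\le V(\mathbf z)/2+|\mathbf v|^2/(2c_0).$$

Also, the integral of $\exp\{2\mathbf e^\top(\mathbf I-\mathbf P)\mathbf z\}$ against $\mathcal N(0,\mathbf K)$ is at most $\exp\{4\mathbf e^\top\mathbf H\mathbf e\}$. By Cauchy–Schwarz, every measurable set $B$ satisfies

$$\Pi_N(\mathbf z\in B\mid\mathbf y)\le e^{CN\varepsilon_N^2}\Big(\int_Be^{-V}\,d\mathcal N(0,\mathbf K)\Big)^{1/2}.$$

The right side tends to zero for $B=\{V>MN\varepsilon_N^2\}$ with $M$ large. It also does so for $B=\{\|(\mathbf I-\mathbf P)\mathbf z\|_\infty>1\}$. Indeed, this set has Gaussian measure at most $2Ne^{-c\ell^{-2\beta}}$, and $N\varepsilon_N^2\ll N\ell^D=\ell^{-2\beta}$.

Outside these two sets, $\mathbf P_{ii}\lesssim\ell^{2\beta}$ gives $\|\mathbf z\|_\infty\le1+C\ell^{-D/2}\|\mathbf z\|_N$. Consequently,

$$\|\mathbf z\|_N^2\le\frac{(1\vee\|\mathbf z\|_\infty)V(\mathbf z)}{c_0N}\lesssim\varepsilon_N^2\big(1+\ell^{-D/2}\|\mathbf z\|_N\big).$$

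Since $\varepsilon_N\ll\ell^{D/2}$, we conclude that $\|f-f_0\|_N\le\|\mathbf z\|_N+\|\mathbf b\|_N\lesssim\varepsilon_N$.

*Classification, lower bound.* Let $\boldsymbol\Delta_1$ and $\boldsymbol\Delta_2$ be the posterior means of $\mathbf f-\mathbf f_0$ and $\Phi(\mathbf f)-\Phi(\mathbf f_0)$. Gaussian integration by parts gives $\mathbf f_0+\boldsymbol\Delta_1=\mathbf K(\mathbf e-\boldsymbol\Delta_2)$. Multiplying by $(\mathbf I+\mathbf K)^{-1}$ yields

$$\mathbf b=\mathbf H\mathbf e-\mathbf H\boldsymbol\Delta_2-(\mathbf I-\mathbf H)\boldsymbol\Delta_1.$$

Hence

$$\|\mathbf b\|_N\le\|\mathbf H\mathbf e\|_N+\tfrac54\,\mathbb E\big[\|f-f_0\|_N\mid\mathbf y\big].$$

The first bound in (5.10) requires no condition on $\varepsilon_N$, and it gives $\|\mathbf H\mathbf e\|_N\lesssim\ell^\beta$. By Proposition 3.3 and $\zeta_N\gg\ell^\beta$, the posterior mean of $\|f-f_0\|_N$ is $\gtrsim\varepsilon_N$ with probability tending to one.

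By the inequalities of Borell [1] and Latała [8], there is a universal $C$ such that

$$\mathbb P(\|X\|\le t\,\mathbb E\|X\|)\le Ct$$

for every nonzero log-concave random vector $X$, every norm and every $t>0$. The posterior law of $\mathbf f-\mathbf f_0$ is log-concave, so the claim follows. ∎

**Proof of Corollary 3.5.** If $\beta\le3/2$, then $\varepsilon_N\asymp\ell^\beta$. If $\beta>3/2$, then $\delta_N^*\gg\ell$ and

$$\zeta_N/\ell^\beta=\big(\delta_N^*/(\delta_N\vee\ell)\big)^{s-1}.$$

Thus $\varepsilon_N\asymp\ell^\beta$ when $\delta_N\gtrsim\delta_N^*$, and otherwise $\zeta_N\gg\ell^\beta$ along a subsequence. Apply Theorem 3.4, whose proof is unchanged along subsequences. For classification, note that $s>D$ is equivalent to $\ell^\beta\ll\ell^{D/2}$. ∎

**Proof of Proposition 3.8.** Let $v\in\mathbb H$ satisfy $\|v-f_0\|_{\mathcal D}\le M\ell^\beta$. We show that $|v|_s\gtrsim\delta^{3/2-s}$, and may assume that $|v|_s\le\delta^{3/2-s}$.

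By (5.2), $\|v-G\|_{\mathcal D}\lesssim\delta^\beta$. Apply Lemma 5.5 with $t=d=\delta$, so that $Z\asymp\delta^{2s+1/2}$. Since $\beta>3/2$,

$$\delta^{s+1/2}|v|_s\gtrsim|(v,g)_s|\ge c\delta^2-C\delta^{\beta+1/2}\gtrsim\delta^2.$$

This proves $\varphi_{f_0}(M\ell^\beta)\gtrsim\delta^{3-2s}$. The condition of Subsection 2.3 then requires $\delta^{3-2s}\lesssim\ell^{-D}$, that is, $\delta\gtrsim\ell^{D/(2s-3)}$. Finally, $\delta_N^*=\ell^{(D+1)/(2s-2)}$, and $D/(2s-3)<(D+1)/(2s-2)$ because $2s-3>D$. ∎
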